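\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}
\def\QCC{\mathrm{QCC}}\def\QIC{\mathrm{QIC}}\def\IC{\mathrm{IC}}
\def\CRIC{\mathrm{CRIC}}\def\HIC{\mathrm{HIC}}
\def\sX{\mathsf X}\def\sY{\mathsf Y}\def\sZ{\mathsf Z}
\def\cX{\mathcal X}\def\cY{\mathcal Y}\def\cZ{\mathcal Z}
\def\E{\mathbb E}

\begin{document}

\title{Quantum Protocols with Public Output\\ that Do Not Forget are Classical}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

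\begin{abstract}
Lauri\`ere and Touchette split the quantum information cost of a two-party protocol into what the players learn and what they forget, and showed that the quantum speed-up for Disjointness requires forgetting. We extend this to every task with finite classical inputs and a public output, that is, an output on which the players always agree. Suppose that an entanglement-assisted protocol for such a task exchanges $C$ qubits and forgets nothing on some input distribution of full support. Then a classical protocol with the same number of messages reproduces its output distribution exactly, has no larger information cost on any input distribution, and can be run with $O(C)$ bits in expectation. Without forgetting, the quantum information complexity of these tasks therefore equals their classical information complexity. When only Bob outputs, $O(C)$ classical bits still suffice if entanglement is allowed for the last message.

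The information bound is stable: for fixed input and output sets and a fixed number of messages, it holds approximately for protocols that forget little, uniformly in the dimension of their registers. As a consequence, bounded-round protocols with public output for many copies of a function, under a full-support distribution, can beat the classical information rate only by forgetting at a positive rate. Finally, we answer a question of Lauri\`ere and Touchette by proving that the quantum information complexity of a function, with no bound on the number of messages, is continuous at zero error.
\end{abstract}

\tableofcontents

\section{Introduction}

\paragraph{Background.}
The information cost ($\IC$) of a classical protocol measures what its transcript tells each player about the other's input, and it governs amortized communication~\cite{BR11}. A quantum protocol has no transcript. Touchette~\cite{Tou15} nevertheless found a quantum information cost ($\QIC$) with the same operational meaning. It has since led to nearly tight~\cite{BGKMT15} and then tight~\cite{YZ26} bounds on the bounded-round complexity of Disjointness.

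Lauri\`ere and Touchette~\cite{LT17} explained what $\QIC$ counts on classical inputs. Each message is charged for what the receiver learns, and also for what the sender \emph{forgets} about the receiver's input. They proved that protocols for Disjointness that do not forget need $\Omega(n)$ qubits, and took this as evidence that forgetting is what interactive quantum protocols need in order to outperform classical ones. Their argument is specific to Disjointness: it goes through the direct sum for AND and a known $\Omega(\sqrt n)$ bound. It leaves open what protocols that do not forget can do for other problems.

Some care is needed in asking this. A protocol with one message never forgets, and one quantum message can be exponentially stronger than classical interaction~\cite{KR11}. In that example, however, Bob keeps the result of his measurement to himself. We show that a last one-way step of this kind is the only exception.

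\paragraph{Our contributions.}
Inputs are classical and range over finite sets, and the players may share any finite-dimensional entangled state. A protocol \emph{does not forget} if its cost of forgetting vanishes on some distribution supported on all input pairs, including those that violate a promise. Its output is \emph{public} if both players obtain it and always agree on it, as happens when one of them announces the answer. The output may be wrong with any probability.

\medskip\noindent\underline{Main Result 1} (Theorem~\ref{thm:main} and Corollary~\ref{cor:equal}):
\textit{A $C$-qubit protocol with public output that does not forget is simulated exactly by a classical protocol with the same number of messages, no larger information cost, and $O(C)$ expected bits. Hence, for every task with public output, quantum information complexity without forgetting equals classical information complexity. If only Bob outputs, $O(C)$ expected bits suffice, with entanglement used for the last message only.}

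\medskip
Every classical lower bound thus applies to quantum protocols with public output that do not forget. In particular they lose the exponential advantage, whether for partial functions~\cite{KR11} or for total ones~\cite{Gav26}. The next result shows that the information bound does not depend on the forgetting being exactly zero.

\medskip\noindent\underline{Main Result 2} (Theorem~\ref{thm:stable} and Corollary~\ref{cor:amortized}):
\textit{Fix the input and output sets and the number of messages. A protocol with public output that forgets sufficiently little on the uniform distribution is approximated, in output and in information cost, by a classical protocol, whatever the dimension of its registers. For $n$ independent copies of a function under a full-support distribution, such protocols must forget $\Omega(n)$ bits in order to beat the classical information rate.}

\medskip
The threshold in this result is obtained by compactness and is not explicit. It has to depend on the input sets (Proposition~\ref{prop:gentle}). We do not know whether it has to depend on the number of messages. Without that dependence we prove only an approximate rectangle property (Proposition~\ref{prop:rect}).

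Our last result settles the open question with which Ref.~\cite{LT17} ends. Its classical counterpart is due to Braverman, Garg, Pankratov and Weinstein~\cite{BGPW13}.

\medskip\noindent\underline{Main Result 3} (Theorem~\ref{thm:zero}):
\textit{For a function $f$ on $\sX\times\sY$ whose value Bob must output, with no bound on the number of messages,
$\QIC(f,\mu,0)\le\QIC(f,\mu,\eps)+O(\sqrt\eps\,\log(|\sX|/\eps))$ for all $\mu$ and $0<\eps\le1/4$.}

\paragraph{Techniques and earlier work.}
We run the protocol on a superposition of inputs, as in the superposed costs of Ref.~\cite{LT17}. Each input is then described by a POVM on the Schmidt space of the shared state. An entropy identity shows that, without forgetting, the two POVMs generate commuting algebras, and that a message leaves one of the algebras unchanged. The classical messages are read from the centres of these algebras.

The difficulty is that an observable which is central in one round need not be central in the next. A player can make a classical message coherent again by handing over her copy of it, without forgetting anything about the other input. So we cannot measure as the protocol runs. We instead carry the whole history forward as a POVM, and show that its elements remain products.

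For a single channel, the operations that preserve a family of states were described by Petz~\cite{Pet88} and by Koashi and Imoto~\cite{KI02}; see also~\cite{HJPW04}. We use this theory through Lemma~\ref{lem:fix}. Main Result~1 can be seen as an interactive form of the no-broadcasting theorems~\cite{BCFJS96,PHH08}. The converse simulation, of classical protocols by quantum protocols that do not forget, is from Ref.~\cite{LT17}. Protocols without memory, the opposite extreme to ours, were studied in Ref.~\cite{CKL17}.

\paragraph{Outline of the paper.}
Section~\ref{sec:prelim} fixes the model and the algebraic tools. Section~\ref{sec:super} turns the cost of forgetting into algebraic relations, from which Section~\ref{sec:extract} extracts a classical transcript. The three main results are proved in Sections~\ref{sec:main}, \ref{sec:stable} and~\ref{sec:zero}. The proofs of three operator-algebraic lemmas are in Appendix~\ref{app}.

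\section{Preliminaries: Protocols, Information and Algebras}\label{sec:prelim}

\paragraph{Quantum Communication Model.}
Alice and Bob receive $x\in\sX$ and $y\in\sY$, and the output lies in $\sZ$. These sets are finite, and so are the dimensions of all registers. We write $\nu$ for the uniform distribution on $\sX\times\sY$, and $\nu_0=1/(|\sX||\sY|)$. Logarithms are in base $2$.

Protocols are safe in the sense of Ref.~\cite{LT17}: the input registers $X,Y$ serve only as controls. An $r$-message protocol $\Pi$ starts from a pure state on $A_0B_0$ that does not depend on the inputs. In an odd round $t$, Alice applies an isometry $A_{t-1}\to A_tC_t$ depending on $x$ and sends $C_t$, so that $B_t=B_{t-1}C_t$. Even rounds are symmetric. Let $\ket{\psi^t_{xy}}$ be the state on $A_tB_t$. Each message has at least one qubit, and $\QCC(\Pi)=\sum_t\log\dim C_t$.

The output is \emph{public} if the players finish with projective measurements, each depending on the player's own input, whose outcomes coincide with certainty on every input pair. It is \emph{private} if only Bob measures.

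A classical protocol $\pi$ uses private coins and finite message sets, and its output is a function of its transcript $T$. We write $\pi(h|x,y)$ for the probability that $T=h$, and $\IC(\pi,\mu)=I(X;T|Y)+I(Y;T|X)$.

\paragraph{The Cost of Forgetting.}
Let the inputs have distribution $\mu$, and let $R$ purify them. An odd round contributes $I(R;C_t|YB_{t-1})$ to $\QIC(\Pi,\mu)$, and Alice forgets
\[
f_t=I(Y;C_t|XA_t)=I(Y;A_{t-1}|X)-I(Y;A_t|X).
\]
Even rounds are symmetric. The cost of forgetting is $\CRIC(\Pi,\mu)=\sum_tf_t$, and the Holevo information cost is $\HIC(\Pi,\mu)=I(X;B_r|Y)+I(Y;A_r|X)$. By Ref.~\cite{LT17},
\begin{equation}\label{eq:LT}
\QIC(\Pi,\mu)=\HIC(\Pi,\mu)+2\,\CRIC(\Pi,\mu).
\end{equation}

\begin{lemma}\label{lem:concave}
If $\mu\ge\lambda\mu'$ pointwise, then $\CRIC(\Pi,\mu)\ge\lambda\,\CRIC(\Pi,\mu')$.
\end{lemma}
\begin{proof}
Write $\mu=\lambda\mu'+(1-\lambda)\mu''$, and let $S$ select the component. Given $XY$, the registers are independent of $S$. Hence $I(Y;C_t|XA_t)=I(YS;C_t|XA_t)\ge I(Y;C_t|XA_tS)$, which is at least $\lambda$ times the term for $\mu'$.
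\end{proof}

\begin{definition}
A protocol $\Pi$ \emph{does not forget} if $\CRIC(\Pi,\mu)=0$ for some $\mu$ of full support on $\sX\times\sY$. By Lemma~\ref{lem:concave}, the same then holds for every $\mu$.
\end{definition}

The definition in Ref.~\cite{LT17} also asks certain hybrid costs to vanish. It implies ours.

\paragraph{Noncommutative Probability Spaces.}
A \emph{space} is a von Neumann algebra $M$ with a faithful normal state $\varphi$. Let $\xi$ be its GNS vector and $J$ its modular conjugation. We use the symmetric bilinear pairing and the norms
\[
(a,b)=\langle\xi,aJb^*J\xi\rangle,\qquad \|a\|_2=(a^*,a)^{1/2},\qquad \|a\|_1=\sup_{\|b\|\le1}|(a,b)|\le\|a\xi\| .
\]
Infinite dimension is needed only in Section~\ref{sec:stable}. Elsewhere the reader may take $M$ to be an algebra of matrices and $\varphi=\Tr(\sigma\,\cdot)$. Then $(a,b)=\Tr(\sigma^{1/2}a\sigma^{1/2}b)$, and the modular group is $a\mapsto\sigma^{is}a\sigma^{-is}$.

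The pairing is nonnegative on positive elements, $(a,1)=\varphi(a)$, and $(ca,b)=(a,cb)$ for central $c$. A \emph{partition} is a finite family of projections that sum to $1$. For a central partition $(e_m)$ we have $\sum_m\|e_ma\|_1=\|a\|_1$.

A \emph{Markov map} $\theta:M_1\to M_2$ is a normal, unital, completely positive map that preserves the states. Its adjoint $\theta^\dagger$ for the pairings is again a Markov map, and both are contractions for $\|\cdot\|_1$ and $\|\cdot\|_2$~\cite{AC82}.

A von Neumann subalgebra $\cY\subseteq M$ is \emph{invariant} if the modular group preserves it. By Takesaki's theorem~\cite{Tak72}, this holds exactly when there is a $\varphi$-preserving conditional expectation $\E_\cY$ onto $\cY$. In that case $\E_\cY$ acts on GNS vectors as the orthogonal projection onto $\overline{\cY\xi}$, and the modular group and conjugation of $M$ restrict to those of $\cY$. So the pairing restricts to that of $\cY$, and $\E_\cY$ is self-adjoint for it. We write $\cX\vee\cY$ for the algebra generated by $\cX$ and $\cY$.

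The first lemma below is a standard form of Petz's sufficiency theorem~\cite{Pet88}. The second says that commuting invariant algebras are correlated only through their centres. Both are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:fix}
Let $\theta:M_1\to M_2$ be a Markov map, and let $D_1$ and $D_2$ be the sets of fixed points of $\theta^\dagger\theta$ and $\theta\theta^\dagger$. They are invariant subalgebras, and $\theta:D_1\to D_2$ is an isomorphism that intertwines the modular groups, with inverse $\theta^\dagger$. Moreover $\theta(ab)=\theta(a)\theta(b)$ whenever $a$ or $b$ lies in $D_1$, and likewise for $\theta^\dagger$ and $D_2$.
\end{lemma}

\begin{lemma}\label{lem:centre}
Let $N=\cX\vee\cY$ be a space generated by two commuting invariant subalgebras, and let $\cZ$ be the centre of $\cY$.
\begin{enumerate}
\item[(a)] Every element of $N$ that commutes with $\cY$ lies in $\cX\vee\cZ$.
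\item[(b)] For positive $b,b'\in\cY$ there is a positive $c\in\cZ$ such that $(ab,a'b')=(a,a'c)$ for all $a,a'\in N$ that commute with $\cY$.
\end{enumerate}
\end{lemma}

\section{Running a Protocol on Superposed Inputs}\label{sec:super}

In this section $\Pi$ is an arbitrary protocol and all costs refer to $\nu$. We translate its cost of forgetting into relations between operators, using the states
\[
\ket{\Omega_t}=\sqrt{\nu_0}\sum_{x,y}\ket x^X\ket{\psi^t_{xy}}^{A_tB_t}\ket y^Y ,
\]
in which Alice holds $XA_t$ and Bob holds $YB_t$.

\subsection{An Identity for the Cost of Forgetting}

Measuring $X$ in $\Omega_t$ leaves Bob with an ensemble indexed by $x$, in which $Y$ is still coherent. Let $\chi^B_t$ be its Holevo information, and define $\chi^A_t$ symmetrically. Let $g_t\ge0$ be the drop in the sender's quantity in round $t$, so that $g_t=\chi^A_{t-1}-\chi^A_t$ for odd $t$. These are the superposed reverse costs of Ref.~\cite{LT17}. Finally, let
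\[
\Gamma_t=\chi^B_t-I(X;B_t|Y)\ge0
\]
be the Holevo information that Bob loses by dephasing $Y$.

\begin{lemma}\label{lem:identity}
For every $t$, we have $\Gamma_t=\chi^A_t-I(Y;A_t|X)$ and
\[
\Gamma_t+\sum_{s\le t}g_s=\sum_{s\le t}f_s .
\]
In particular, $\Gamma_t$ and $g_t$ are at most $\CRIC(\Pi,\nu)$.
\end{lemma}
\begin{proof}
Let $S$ be the entanglement entropy of $\Omega_t$. Let $S_X$, $S_Y$ and $S_{XY}$ be its average value after $X$, $Y$, or both have been measured. Then
\[
\chi^B_t=S-S_X,\quad \chi^A_t=S-S_Y,\quad I(X;B_t|Y)=S_Y-S_{XY},\quad I(Y;A_t|X)=S_X-S_{XY}.
\]
So both expressions for $\Gamma_t$ equal $S-S_X-S_Y+S_{XY}$, and $\Gamma_0=0$. Using the sender's expression in round $t$ gives $\Gamma_t-\Gamma_{t-1}=f_t-g_t$.
\end{proof}

\subsection{The Spaces and Maps of a Protocol}\label{sec:spaces}

Take a Schmidt decomposition $\ket{\Omega_t}=\sum_k\sqrt{\lambda_k}\ket k\ket k$ with all $\lambda_k>0$. Let $M_t$ be the space of all matrices indexed by $k$, with density $\sigma_t=\mathrm{diag}(\lambda_k)$. For operators $a$ of Alice and $b$ of Bob, put $a^\flat_{kl}=\bra la\ket k$ and $b^\flat_{kl}=\bra kb\ket l$. Then
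\begin{equation}\label{eq:flat}
\bra{\Omega_t}a\otimes b\ket{\Omega_t}=(a^\flat,b^\flat).
\end{equation}
From now on all of Alice's operators are tacitly transposed. This preserves entropies and turns channels into channels. Define two POVMs in $M_t$ by
\[
P^t_x=(\ket x\!\bra x^X)^\flat,\qquad Q^t_y=(\ket y\!\bra y^Y)^\flat .
\]
By~\eqref{eq:flat}, Bob's ensemble consists of the subnormalized states $\sigma_t^{1/2}P^t_x\sigma_t^{1/2}$, and Alice's of the states $\sigma_t^{1/2}Q^t_y\sigma_t^{1/2}$.

A channel $\Lambda$ with $\Lambda(\sigma)=\sigma'$ induces the Markov map
\[
\Lambda^\sharp(a)=\sigma'^{-1/2}\Lambda(\sigma^{1/2}a\sigma^{1/2})\sigma'^{-1/2}
\]
between the operators on the two supports. Its adjoint is the Heisenberg map $\Lambda^*$ followed by compression to the support of $\sigma$. We apply this to two kinds of channels.

\paragraph{Sending a message.}
Let $\Lambda_t$ be the sender's channel in round $t$, which applies the controlled isometry and discards $C_t$. Put $\theta_t=\Lambda_t^\sharp:M_{t-1}\to M_t$. For odd $t$, the channel maps Alice's old ensemble to her new one, and $\theta_t^\dagger(a^\flat)=(\Lambda_t^*a)^\flat$. Since $\Lambda_t^*$ fixes $\ket x\!\bra x^X$, we get
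\begin{equation}\label{eq:theta}
\theta_tQ^{t-1}_y=Q^t_y,\qquad\theta_t^\dagger P^t_x=P^{t-1}_x .
\end{equation}
For even $t$, exchange $P$ and $Q$. On the receiver's registers, $\theta_t^\dagger$ is the partial trace:
\begin{equation}\label{eq:trace}
\Tr_{C_t}\big(\sigma_t^{1/2}c\,\sigma_t^{1/2}\big)=\sigma_{t-1}^{1/2}\,\theta_t^\dagger(c)\,\sigma_{t-1}^{1/2}\qquad(c\in M_t).
\end{equation}
To check this for odd $t$, write $c=a^\flat$ and take the trace against an operator $b$ on $YB_{t-1}$. By~\eqref{eq:flat}, the two sides become $\bra{\Omega_t}a\otimes b\otimes1\ket{\Omega_t}$ and $\bra{\Omega_{t-1}}\Lambda_t^*a\otimes b\ket{\Omega_{t-1}}$, which are equal.

\paragraph{Reading one's own input.}
Let $\mathcal D$ dephase $Y$. Let $L^B_t$ be the space of operators on the support of $\mathcal D(\sigma_t)$ that are block diagonal in $y$, and let $(q_y)$ be the central partition into blocks. Put $\kappa^B_t=\mathcal D^\sharp:M_t\to L^B_t$. Then $(\kappa^B_t)^\dagger q_y=Q^t_y$. If $G\in L^B_t$ has blocks $G_y$, and $\rho^B_{xy}$ is the reduced state of $\psi^t_{xy}$ on $B_t$, then
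\begin{equation}\label{eq:read}
\big(\kappa^B_t(P^t_x)\,q_y,\,G\big)=\nu_0\,\Tr(\rho^B_{xy}G_y).
\end{equation}
We define $L^A_t$, $(p_x)$ and $\kappa^A_t$ symmetrically.

\paragraph{Public outputs.}
Let $O^A_z$ and $O^B_z$ be the final projections, controlled by $X$ and $Y$. If the output is public, then $O^A_z\Omega_r=O^B_z\Omega_r$, so each of them commutes with its owner's reduced state. Hence the elements $O_z=(O^A_z)^\flat=(O^B_z)^\flat$ form a partition, and they commute with $\sigma_r$, $P^r_x$ and $Q^r_y$. Also, $\kappa^B_rO_z$ is the restriction of $O^B_z$ to the support of $\mathcal D(\sigma_r)$. By~\eqref{eq:read},
\begin{equation}\label{eq:out}
\big(\kappa^B_r(P^r_x)\,q_y,\,\kappa^B_rO_z\big)=\nu_0\Pr[\Pi(x,y)=z].
\end{equation}

\subsection{From Entropy to Algebra}

\begin{lemma}\label{lem:approx}
Let $\delta=\CRIC(\Pi,\nu)$. Then
\[
\sum_y\|Q^{t-1}_y-\theta_t^\dagger Q^t_y\|_2^2\le4\sqrt\delta\quad(t\text{ odd}),\qquad
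\sum_x\|P^t_x-(\kappa^B_t)^\dagger\kappa^B_tP^t_x\|_2^2\le4\sqrt\delta\quad(\text{all }t),
\]
and the same bounds hold with the players exchanged.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:identity} and~\eqref{eq:theta}, each bound concerns a uniform ensemble $\rho_j\propto\sigma^{1/2}a_j\sigma^{1/2}$, given by a POVM $(a_j)$, and a channel $\Lambda$ that lowers its Holevo information by at most $\delta$. Put $\theta=\Lambda^\sharp$. We have to bound $\sum_j\|a_j-\theta^\dagger\theta a_j\|_2^2$.

By Ref.~\cite[Theorem~2.1 and Remark~2.2]{JRSWW18}, there is a channel $\mathcal R$ with $\mathcal R\Lambda\sigma=\sigma$ such that
\[
D(\rho\|\sigma)-D(\Lambda\rho\|\Lambda\sigma)\ge-2\log F(\rho,\mathcal R\Lambda\rho)
\]
for all $\rho$ supported in the support of $\sigma$, where $F$ is the root fidelity. The average of the left-hand side over the ensemble is the loss of Holevo information. So the average trace norm of $\rho_j-\mathcal R\Lambda\rho_j$ is at most $2\sqrt\delta$. For $b_j=\mathcal R^\sharp\theta a_j$, this says that $\sum_j\|a_j-b_j\|_1\le2\sqrt\delta$. Since $0\le1-\theta^\dagger\theta\le1$ and $\mathcal R^\sharp$ is a contraction,
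\[
\|a_j-\theta^\dagger\theta a_j\|_2^2\le\|a_j\|_2^2-\|\theta a_j\|_2^2\le\|a_j\|_2^2-\|b_j\|_2^2=(a_j-b_j,a_j+b_j)\le2\|a_j-b_j\|_1 .
\]
Summing over $j$ finishes the proof.
\end{proof}

We record the relations that hold when $\delta=0$ in abstract form, because we will also meet them in limits of protocols.

\begin{definition}
An \emph{exact system} consists of spaces $M_t,L^A_t,L^B_t$ for $0\le t\le r$, POVMs $(P^t_x)$ and $(Q^t_y)$ in $M_t$, central partitions $(p_x)$ of $L^A_t$ and $(q_y)$ of $L^B_t$, and Markov maps $\theta_t:M_{t-1}\to M_t$, $\kappa^A_t:M_t\to L^A_t$ and $\kappa^B_t:M_t\to L^B_t$, such that:
\begin{enumerate}
\item[(S1)] $P^0_x=1/|\sX|$ and $Q^0_y=1/|\sY|$.
\item[(S2)] $\theta_t^\dagger P^t_x=P^{t-1}_x$ and $\theta_t^\dagger Q^t_y=Q^{t-1}_y$ for all $t\ge1$. Moreover $\theta_tQ^{t-1}_y=Q^t_y$ for odd $t$, and $\theta_tP^{t-1}_x=P^t_x$ for even $t$.
\item[(S3)] $(\kappa^B_t)^\dagger q_y=Q^t_y$ and $(\kappa^B_t)^\dagger\kappa^B_tP^t_x=P^t_x$, and symmetrically for $\kappa^A_t$.
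\end{enumerate}
An \emph{output} of the system is a partition $(O_z)$ in $M_r$ whose elements are fixed by the modular group and commute with all $P^r_x$ and $Q^r_y$.
\end{definition}

By Lemma~\ref{lem:approx}, a protocol that does not forget gives a finite-dimensional exact system. A public output of the protocol gives an output of the system.

\section{Extracting a Classical Transcript}\label{sec:extract}

This section contains the core of the argument: every exact system contains a classical protocol. Let $\cX_t$ and $\cY_t$ be the smallest invariant subalgebras of $M_t$ that contain $(P^t_x)$ and $(Q^t_y)$, respectively.

\begin{lemma}\label{lem:structure}
The following hold in an exact system.
\begin{enumerate}
\item[(a)] The algebras $\cX_t$ and $\cY_t$ commute.
\item[(b)] $(P^t_xQ^t_y,G)=(\kappa^B_t(P^t_x)q_y,\kappa^B_tG)=(\kappa^A_t(Q^t_y)p_x,\kappa^A_tG)$ for all $G\in M_t$.
\item[(c)] For odd $t$, the map $\theta_t$ restricts to an isomorphism $\cY_{t-1}\to\cY_t$, and $\theta_t(ab)=\theta_t(a)\theta_t(b)$ if $a$ or $b$ lies in $\cY_{t-1}$. For even $t$ the same holds with $\cX$ in place of $\cY$.
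\item[(d)] $\theta_t^\dagger(P^t_xQ^t_y)=P^{t-1}_xQ^{t-1}_y$.
\end{enumerate}
Parts (a) and (b) use only (S3) at time $t$.
\end{lemma}
\begin{proof}
Write $\kappa=\kappa^B_t$. By (S3) and Lemma~\ref{lem:fix}, $\kappa^\dagger\kappa$ fixes all of $\cX_t$. For $a\in\cX_t$, the same lemma and the centrality of $q_y$ give
\[
aQ^t_y=\kappa^\dagger(\kappa(a)q_y)=\kappa^\dagger(q_y\kappa(a))=Q^t_ya .
\]
The commutant of $\cX_t$ in $M_t$ is invariant, so it contains $\cY_t$. This proves (a). Taking $a=P^t_x$ proves the first equality of (b), and the second is symmetric.

For odd $t$, (S2) says that $\theta_t^\dagger\theta_t$ fixes $Q^{t-1}_y$ and that $\theta_t$ maps it to $Q^t_y$. So (c) follows from Lemma~\ref{lem:fix}. Since $\theta_t\theta_t^\dagger$ fixes $Q^t_y$, we also get $\theta_t^\dagger(P^t_xQ^t_y)=\theta_t^\dagger(P^t_x)\theta_t^\dagger(Q^t_y)$, which is (d). Even rounds are symmetric.
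\end{proof}

The \emph{sender's algebra} in round $t$ is $\cX_t$ for odd $t$ and $\cY_t$ for even $t$. If the system has an output, we adjoin $(O_z)$ to the sender's algebra in round $r$. This algebra stays invariant, the $O_z$ are central in it, and Lemma~\ref{lem:structure} remains true.

\begin{proposition}\label{prop:extract}
Consider an exact system, a central partition $(e^r_k)$ of the sender's algebra in round $r$, and $\gamma>0$. There are an $r$-message classical protocol $\pi$ and a POVM $(G_h)$ in $M_r$, indexed by the transcripts of $\pi$, such that
\[
\sum_h\big|\pi(h|x,y)-\nu_0^{-1}(P^r_xQ^r_y,G_h)\big|\le\gamma\qquad\text{for all }x,y .
\]
The last message of $\pi$ is an index $k$, and the elements $G_h$ with last message $k$ sum to $e^r_k$. If the system is finite-dimensional, one can take $\gamma=0$.
\end{proposition}

\begin{proof}
We work in the spaces $N_t=\cX_t\vee\cY_t$, with the Markov maps $\vartheta_t=\E_{N_t}\theta_t:N_{t-1}\to N_t$.

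\smallskip\noindent\underline{Step 1: a distribution on histories.}
For each $t<r$ we will choose a central partition $(e^t_m)$ of the sender's algebra. It is also central in $N_t$. Starting from $G^0=1$, define POVMs indexed by histories of length $t$, and numbers $\omega_t$, by
\[
G^t_{hm}=e^t_m\,\vartheta_t(G^{t-1}_h),\qquad\omega_t(h|x,y)=\nu_0^{-1}(P^t_xQ^t_y,G^t_h).
\]
Lemma~\ref{lem:structure}(d) gives $\sum_m\omega_t(hm|x,y)=\omega_{t-1}(h|x,y)$, and $\omega_0=1$ by (S1). So the $\omega_t$ are consistent probability distributions. Also $\sum_hG^r_{hk}=e^r_k$. We set $G_h=G^r_h$. It remains to choose the partitions so that each sender can sample the next message.

\smallskip\noindent\underline{Step 2: choosing the partitions.}
Fix $\beta>0$. We choose the partitions of the rounds before $t$ so that the following hold, where $h$ ranges over histories of length $t-1$.
\begin{enumerate}
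\item[(A$_t$)] There are positive $E_h\in\cX_t$ and $F_h\in\cY_t$ with $\sum_h\|\vartheta_tG^{t-1}_h-E_hF_h\|_1\le(t-1)\beta$.
\item[(B$_t$)] If $t$ is odd, then for every choice of partition in round $t$ there are numbers $c(y,h)\ge0$ and $d(x,h,k)\ge0$ with
\[
\sum_{h,k}|\nu_0\,\omega_t(hk|x,y)-c(y,h)\,d(x,h,k)|\le(t-1)\beta\qquad\text{for all }x,y.
\]
If $t$ is even, the same holds with $x$ and $y$ exchanged.
\end{enumerate}
For $t=1$ both are immediate, since $\vartheta_1G^0=1$ and $Q^1_y=\theta_1Q^0_y$ is a scalar.

Assume (A$_t$) for some $t<r$. We treat even $t$; odd $t$ is symmetric. Identify $\cY_t$ with $\cY=\cY_{t+1}$ by Lemma~\ref{lem:structure}(c), and let $\cZ$ be its centre. Write $\cX,\vartheta,P_x,Q_y$ for the objects of round $t+1$. The map $\vartheta$ is a $\cY$-bimodule map. Hence $\bar E_h=\vartheta E_h$ is positive and commutes with $\cY$, and for every partition $(e_m)=(e^t_m)$ in $\cZ$,
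\begin{equation}\label{eq:carry}
\sum_{h,m}\|\vartheta G^t_{hm}-e_m\bar E_hF_h\|_1=\sum_h\|\vartheta(\vartheta_tG^{t-1}_h-E_hF_h)\|_1\le(t-1)\beta .
\end{equation}
By Lemma~\ref{lem:centre}(a), $\bar E_h\in\cX\vee\cZ$. By Lemma~\ref{lem:centre}(b), there are positive $c_{y,h}\in\cZ$ with
\begin{equation}\label{eq:decouple}
(aQ_y,a'F_h)=(a,a'c_{y,h})\qquad\text{for all $a,a'\in N_{t+1}$ that commute with $\cY$.}
\end{equation}
The finitely many elements $\bar E_h$, $F_h$ and $c_{y,h}$ do not depend on the partition $(e_m)$.

The conditional expectation of $\bar E_h$ onto $\bigoplus_me_m\cX$ has the form $\sum_me_mE_{hm}$ with positive $E_{hm}\in\cX$. The conditional expectation of $c_{y,h}$ onto the span of $(e_m)$ has the form $\sum_mc(y,hm)e_m$ with $c(y,hm)\ge0$. As the partition is refined, these algebras increase and generate $\cX\vee\cZ$ and $\cZ$. So the conditional expectations converge to $\bar E_h$ and $c_{y,h}$ in the norm $a\mapsto\|a\xi\|$. Since $\|ba\|_1\le\|b\|\,\|a\xi\|$, we can fix a partition for which
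\begin{equation}\label{eq:fine}
\sum_h\Big\|F_h\Big(\bar E_h-\sum_me_mE_{hm}\Big)\Big\|_1\le\beta,\qquad
\max_y\sum_h\Big\|\bar E_h\Big(c_{y,h}-\sum_mc(y,hm)e_m\Big)\Big\|_1\le\beta .
\end{equation}

The first bound and~\eqref{eq:carry} give (A$_{t+1}$), with $F_{hm}=e_mF_h$. For (B$_{t+1}$), let $(e'_k)$ be any central partition of $\cX$. Then
\begin{align*}
\nu_0\,\omega_{t+1}(hmk|x,y)&=(P_xQ_y,\,e'_k\,\vartheta G^t_{hm})\\
&\approx(P_xQ_y,\,e'_ke_m\bar E_hF_h)&&\text{by~\eqref{eq:carry}}\\
&=(P_x,\,e'_ke_m\bar E_hc_{y,h})&&\text{by~\eqref{eq:decouple}}\\
&\approx c(y,hm)\,(P_x,\,e'_ke_m\bar E_h)&&\text{by~\eqref{eq:fine}.}
\end{align*}
The norm $\|\cdot\|_1$ is additive over central partitions. So the two errors, summed over $h,m,k$, are at most $(t-1)\beta$ and $\beta$. The last pairing is nonnegative and does not depend on $y$, and we take it as $d(x,hm,k)$. This proves (B$_{t+1}$).

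\smallskip\noindent\underline{Step 3: the protocol.}
In an odd round $t$, after history $h$, Alice sends $k$ with probability $\pi_t(k|x,h)$ proportional to $d(x,h,k)$. If all these numbers vanish, she sends an arbitrary message. Bob acts symmetrically. Applying (B$_t$) once as stated and once after summing over $k$ gives
\[
\sum_{h,k}|\omega_t(hk|x,y)-\omega_{t-1}(h|x,y)\,\pi_t(k|x,h)|\le2(t-1)\beta/\nu_0 .
\]
These errors add over the rounds to at most $r^2\beta/\nu_0$, so $\beta=\gamma\nu_0/r^2$ suffices. In finite dimension, let $(e_m)$ consist of the minimal projections of $\cZ$. Both sums in~\eqref{eq:fine} then vanish, and the proof works with $\beta=0$.
\end{proof}

\section{Classical Simulation of Protocols that Do Not Forget}\label{sec:main}

We now bound the information cost and the communication of the extracted protocol.

\begin{theorem}\label{thm:main}
Let $\Pi$ be an $r$-message protocol that does not forget, and let $C=\QCC(\Pi)$.
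\begin{enumerate}
\item[(a)] If the output is public, there is an $r$-message classical protocol $\pi$ with the same output distribution as $\Pi$ on every input, such that
\[
\IC(\pi,\mu)\le\QIC(\Pi,\mu)\qquad\text{for every }\mu .
\]
With public coins, $\pi$ can be implemented exactly with $r$ messages and $2C+O(r\log(2+C/r))=O(C)$ expected bits on every input.
\item[(b)] If the output is private, its distribution can be reproduced exactly with at most $r$ classical messages and $O(C)$ expected bits on every input. The simulation uses public coins, and it uses shared entanglement (an unlimited supply) only to produce and decode the last message.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Apply Proposition~\ref{prop:extract} to the exact system of $\Pi$, with $\gamma=0$ and last partition $(O_z)$. Let the last message be the output of $\pi$. It equals $z$ with probability $\nu_0^{-1}(P^r_xQ^r_y,O_z)$, which is $\Pr[\Pi(x,y)=z]$ by Lemma~\ref{lem:structure}(b) and~\eqref{eq:out}.

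\smallskip\noindent\underline{Information.}
Suppose that Bob, at the end of $\Pi$, measures $B_r$ with the $y$-th block of the POVM $(\kappa^B_rG_h)$. By Lemma~\ref{lem:structure}(b) and~\eqref{eq:read}, he obtains $h$ with probability $\pi(h|x,y)$. Data processing gives $I(X;T|Y)\le I(X;B_r|Y)$ for every $\mu$. The same holds for Alice. So $\IC(\pi,\mu)\le\HIC(\Pi,\mu)$, and~\eqref{eq:LT} applies.

\smallskip\noindent\underline{Communication.}
Consider the positive matrices
\[
\tau^t_{xy}=\nu_0^{-1}\sigma_t^{1/2}P^t_xQ^t_y\,\sigma_t^{1/2}.
\]
We have $\tau^0_{xy}=\sigma_0$. By Lemma~\ref{lem:structure}(d) and~\eqref{eq:trace}, $\Tr_{C_t}\tau^t_{xy}=\tau^{t-1}_{xy}$ on the receiver's registers. Every positive $\tau$ satisfies $\tau\le d\,(\Tr_{C_t}\tau)\otimes1$, where $d=\dim C_t$. So if one matrix $\Delta$ dominates all $\tau^{t-1}_{xy}$, then the compression of $d\,\Delta\otimes1$ to the support of $\sigma_t$ dominates all $\tau^t_{xy}$, and its trace is at most $d^2\,\Tr\Delta$. By induction there is a matrix $\Delta$ with
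\begin{equation}\label{eq:dom}
\tau^r_{xy}\le\Delta\quad\text{for all }x,y,\qquad\Tr\Delta\le4^C .
\end{equation}
Thus $\pi(h|x,y)=\Tr(\tau^r_{xy}G_h)\le4^C\zeta(h)$, where the distribution $\zeta(h)=\Tr(\Delta G_h)/\Tr\Delta$ does not depend on the inputs. In particular $D(\pi(\cdot|x,y)\|\zeta)\le2C$.

We use the rejection sampling lemma of Ref.~\cite{HJMR10}. Given public independent samples from a distribution $v$, a player who knows a distribution $u$ can name a sample distributed exactly as $u$, using $D(u\|v)+2\log(1+D(u\|v))+O(1)$ expected bits. Apply it in each round, with $u$ the sender's message distribution and $v$ the conditional distribution of that message under $\zeta$ given the history. By the chain rule, the expected divergences sum to at most $2C$. By concavity of the logarithm, the expected total length is at most $2C+2r\log(1+2C/r)+O(r)$. This is $O(C)$ because $r\le C$.
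\end{proof}

\begin{proof}[Proof of (b)]
A last message sent by Bob can be omitted, so assume that $r$ is odd. We drop the index $r$. Write $\cX$ as a direct sum of full matrix algebras indexed by $i$, and apply Proposition~\ref{prop:extract} with the corresponding central partition. As above, the resulting protocol costs $O(C)$ expected bits. Let $\pi(i|x,y)$ be the distribution of its last message.

The element $w_y=\E_\cX Q_y$ is central in $\cX$. For $G\in\cX$ we have $\nu_0\Tr(\tau_{xy}G)=(P_xQ_y,G)=(P_x,w_yG)$. Since $w_y$ is a scalar on each block, there are states $\alpha_{i,x}$, independent of $y$, such that
\begin{equation}\label{eq:blocks}
\Tr(\tau_{xy}G)=\sum_i\pi(i|x,y)\,\Tr(\alpha_{i,x}G_i)\qquad\text{for }G=\textstyle\bigoplus_iG_i\in\cX .
\end{equation}
Let $(V_z)$ be the POVM in $L^B$ given by Bob's final measurement, and put $W_{y,z}=\E_\cX(\kappa^B)^\dagger(q_yV_z)$. Then $\sum_zW_{y,z}=w_y$. So $W_{y,z}=w_yS_{y,z}$ for some POVM $(S_{y,z})_z$ in $\cX$. By~\eqref{eq:read},
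\[
\nu_0\Pr[\Pi(x,y)=z]=(\kappa^BP_x,q_yV_z)=(P_x,W_{y,z})=\nu_0\Tr(\tau_{xy}S_{y,z}).
\]
By~\eqref{eq:blocks}, it is enough for Bob to receive $\alpha_{i,x}$ together with $i$, and to measure the $i$-th block of $(S_{y,z})_z$.

Alice prepares this state remotely, following Ref.~\cite{JRS05}. Restricting~\eqref{eq:dom} to $\cX$ gives matrices $\Delta_i\ge\pi(i|x,y)\alpha_{i,x}$ with $\sum_i\Tr\Delta_i\le4^C$. Let $\lambda_{i,x}$ be the least $\lambda$ with $\alpha_{i,x}\le\lambda\Delta_i/\Tr\Delta_i$. Its expectation under $\pi(i|x,y)$ is at most $4^C$. For each $i$, the players share a sequence of purifications of $\Delta_i/\Tr\Delta_i$. On her half of a copy, Alice has a measurement that succeeds with probability $1/\lambda_{i,x}$ and then leaves Bob's half in the state $\alpha_{i,x}$. She appends the position of her first success to her last message. This takes $O(1+\log\lambda_{i,x})$ expected bits, which averages to $O(C)$.
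\end{proof}

A \emph{task} $\mathcal T$ is any set of allowed input-output behaviours. Examples are computing a partial function or a relation, with any worst-case or distributional error. Let $\IC^r(\mathcal T,\mu)$ be the infimum of $\IC(\pi,\mu)$ over $r$-message classical protocols for $\mathcal T$. Let $\QIC^{r,NF}_{\mathrm{pub}}(\mathcal T,\mu)$ be the infimum of $\QIC(\Pi,\mu)$ over $r$-message protocols for $\mathcal T$ that have public output and do not forget.

\begin{corollary}\label{cor:equal}
For every task $\mathcal T$, distribution $\mu$ and $r\ge1$, we have $\QIC^{r,NF}_{\mathrm{pub}}(\mathcal T,\mu)=\IC^r(\mathcal T,\mu)$. The equality therefore also holds with no bound on the number of messages.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main}(a) gives one inequality. The other is the simulation result of Ref.~\cite{LT17}, which can be checked as follows. Let the sender prepare $\sum_k\sqrt{\pi_t(k|x,h)}\ket k\ket k$ and send one half. The reduced state of each player is then the classical transcript so far. So nothing is forgotten, and $\QIC=\HIC=\IC$.
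\end{proof}

\begin{remark}\rm
The leading term $2C$ in Theorem~\ref{thm:main}(a) is optimal, because superdense coding forgets nothing. Corollary~\ref{cor:equal} transfers exact constants as well. For instance, the zero-error information complexity of AND with public output and without forgetting, maximized over $\mu$, is the classical constant $\approx1.4923$ of Ref.~\cite{BGPW13}.

If Bob computes a total function with zero error, his last measurement is deterministic on every input, so he can announce its result without forgetting. In this case a private output also gives a fully classical simulation, with $O(C+\log|\sZ|)$ expected bits.
\end{remark}

\section{Protocols that Forget Little}\label{sec:stable}

A small perturbation of a protocol can make the centres used above trivial. To obtain a stable statement, we pass to a limit of protocols, in which the relations of Lemma~\ref{lem:approx} become exact.

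\subsection{Stability, Uniformly in the Dimension}

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. All limits in this subsection are taken along $\mathcal U$. The next lemma is derived in Appendix~\ref{app} from the theory of ultraproducts~\cite{Ray02,AH14}.

\begin{lemma}\label{lem:limit}
To each sequence of finite-dimensional spaces $M^{(n)}$ one can associate a space $M$ and a unital positive linear surjection $(a_n)\mapsto[a_n]$, from the bounded sequences onto $M$, such that:
\begin{enumerate}
\item[(a)] $([a_n],[b_n])=\lim(a_n,b_n)$. In particular, $[a_n]=0$ if and only if $\lim\|a_n\|_2=0$.
\item[(b)] If the $u_n$ are projections fixed by the modular groups, then so is $[u_n]$. Moreover $[u_na_n]=[u_n][a_n]$ and $[a_nu_n]=[a_n][u_n]$.
\item[(c)] Every finite POVM in $M$ is the image of a sequence of POVMs.
\item[(d)] Markov maps $\theta_n$ between two such sequences induce a Markov map $[a_n]\mapsto[\theta_na_n]$, whose adjoint is induced by the maps $\theta_n^\dagger$.
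\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:stable}
For all finite sets $\sX,\sY,\sZ$, all $r$ and all $\eta>0$, there is $\delta>0$ with the following property. Let $\Pi$ be an $r$-message protocol with public output and $\CRIC(\Pi,\nu)\le\delta$. Then there is an $r$-message classical protocol $\pi$ whose output distribution is within $\eta$ of that of $\Pi$ in $\ell_1$ distance on every input, and such that
\[
\IC(\pi,\mu)\le\HIC(\Pi,\mu)+\eta\le\QIC(\Pi,\mu)+\eta\qquad\text{for every }\mu .
\]
\end{theorem}
\begin{proof}
Otherwise there are counterexamples $\Pi_n$ with $\CRIC(\Pi_n,\nu)\le1/n$. Apply Lemma~\ref{lem:limit} to each of their spaces $M_t,L^A_t,L^B_t$, and to the elements and maps of Section~\ref{sec:spaces}. The exact relations persist, and those of Lemma~\ref{lem:approx} become exact by part (a). By part (b), the partitions $(p_x)$ and $(q_y)$ stay central, and $(O_z)$ stays an output. So the limit is an exact system with an output.

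Apply Proposition~\ref{prop:extract} with last partition $(O_z)$ and a small $\gamma>0$. This gives one classical protocol $\pi$, whose output is its last message, and a POVM $(G_h)$. By Lemma~\ref{lem:structure}(b) and~\eqref{eq:out},
\[
\nu_0^{-1}(P^r_xQ^r_y,O_z)=\lim\Pr[\Pi_n(x,y)=z].
\]
So the output distributions of $\pi$ and $\Pi_n$ are $2\gamma$-close for $\mathcal U$-almost all $n$.

Next, lift $(\kappa^B_rG_h)$ to a sequence of POVMs by Lemma~\ref{lem:limit}(c). Each of them is a measurement that Bob can perform at the end of $\Pi_n$. Call its outcome $T_n$. By~\eqref{eq:read} and Lemma~\ref{lem:structure}(b),
\[
\lim\Pr[T_n=h\,|\,x,y]=\nu_0^{-1}(P^r_xQ^r_y,G_h).
\]
So for $\mathcal U$-almost all $n$, the distribution of $T_n$ is $2\gamma$-close to that of the transcript $T$ on every input. The entropy $H(X|TY)$ has a modulus of continuity that depends only on $|\sX|$. If $\gamma$ was chosen small enough, then for every $\mu$,
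\[
I(X;T|Y)\le I(X;T_n|Y)+\eta/2\le I(X;B_r|Y)_{\Pi_n}+\eta/2 .
\]
The same holds for Alice. Thus $\pi$ satisfies the conclusion for $\mathcal U$-almost all $\Pi_n$, a contradiction.
\end{proof}

\subsection{The Rate of Forgetting}

Write $\IC^r(f,\mu,\eps)$ for the $r$-message classical information complexity of $f$ with error $\eps$ under $\mu$.

\begin{corollary}\label{cor:amortized}
Let $f:\sX\times\sY\to\sZ$, let $\mu$ have full support, and fix $r$ and $\eta>0$. There is $\delta'>0$ such that the following holds for all $n$ and $\eps$. Suppose that an $r$-message protocol $\Pi$ with public output computes $n$ copies of $f$ under $\mu^{\otimes n}$, with error at most $\eps$ on each copy, and that $\CRIC(\Pi,\mu^{\otimes n})\le\delta'n$. Then
\[
2\,\QCC(\Pi)\ge\QIC(\Pi,\mu^{\otimes n})\ge n\big(\IC^r(f,\mu,\eps+\eta)-\eta\big).
\]
\end{corollary}
\begin{proof}
The first inequality holds because round $t$ contributes at most $2\log\dim C_t$. For the second we use the embedding of Ref.~\cite{Tou15}. The protocol $\Pi_k$ runs $\Pi$ with its real input in coordinate $k$. For $l\ne k$, the registers $X_l,Y_l$ and their purification $R_l$ are part of the shared entanglement. Alice holds $R_l$ if $l<k$, and Bob holds it if $l>k$.

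The chain rule for $R_1\cdots R_n$ gives $\sum_k\QIC(\Pi_k,\mu)=\QIC(\Pi,\mu^{\otimes n})$. In $\Pi_k$, Bob can measure $R_{>k}$ to learn $X_{>k}$. So his final information is at least $I(X_k;B_r|Y_1\cdots Y_nX_{>k})$, and these quantities sum to his final information in $\Pi$. The same holds for Alice, so $\sum_k\HIC(\Pi_k,\mu)\ge\HIC(\Pi,\mu^{\otimes n})$. By~\eqref{eq:LT}, $\sum_k\CRIC(\Pi_k,\mu)\le\delta'n$.

Let $\bar\Pi$ run $\Pi_k$ controlled on a shared state $n^{-1/2}\sum_k\ket k\ket k$. Its output is public, its error is at most $\eps$, and its costs are the averages of those of the $\Pi_k$. By Lemma~\ref{lem:concave}, $\CRIC(\bar\Pi,\nu)\le\delta'\nu_0/\min_{x,y}\mu(x,y)$. For small enough $\delta'$, Theorem~\ref{thm:stable} applies to $\bar\Pi$ and gives the bound.
\end{proof}

\subsection{Dependence on the Rounds and on the Inputs}

The bound on $\Gamma_r$ in Lemma~\ref{lem:identity} does not involve $r$. So the rectangle property of classical transcripts survives for any number of messages.

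\begin{proposition}\label{prop:rect}
For all finite $\sX,\sY,\sZ$ and all $\eta>0$, there is $\delta>0$ with the following property. Let $\Pi$ have public output, any number of messages, and $\CRIC(\Pi,\nu)\le\delta$. Then there are finitely many labels $(m,z)$ and nonnegative weights $c(y,m)\,d(x,m,z)$ such that, on every input and up to $\eta$ in $\ell_1$ distance:
\begin{enumerate}
\item[(a)] summing the weights over $m$ gives the output distribution of $\Pi$;
\item[(b)] each player can sample a label according to the weights by a local measurement at the end of $\Pi$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take the limit of a sequence of counterexamples as in Theorem~\ref{thm:stable}, keeping only the objects of the last round of each. They satisfy (S3), so Lemma~\ref{lem:structure}(a) and (b) hold. Adjoin $(O_z)$ to $\cX$. Lemma~\ref{lem:centre}(b) gives elements $c_y$ in the centre of $\cY$ such that $(P_xQ_y,O_ze_m)=(P_x,O_ze_mc_y)$ for every partition $(e_m)$ in that centre. Choose the partition so that each $c_y$ is close to some $\sum_mc(y,m)e_m$, as in~\eqref{eq:fine}, and put $d(x,m,z)=\nu_0^{-1}(P_x,O_ze_m)$. Treating the POVM $(O_ze_m)$ as we treated $(G_h)$ in Theorem~\ref{thm:stable} gives (a) and (b) for $\mathcal U$-almost all $n$, a contradiction.
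\end{proof}

The dependence on the input sets cannot be removed. To see this we measure many copies gently, an idea that goes back to the gentle measurement of product states; see Ref.~\cite{AR19}.

\begin{proposition}\label{prop:gentle}
Consider a one-way protocol in which Alice sends a pure state of $\ell$ qubits and Bob makes a two-outcome projective measurement. For every $k\ge1$, there is a two-message protocol with public output and the same output distribution that uses $k\ell+1$ qubits and has $\CRIC\le(\log e)/k$ on every input distribution.
\end{proposition}
\begin{proof}
Alice sends $k$ copies of her state, and forgets nothing in doing so. Let $W$ be the average over the copies of Bob's accepting projection. Bob applies $\sqrt W\otimes\ket{11}+\sqrt{1-W}\otimes\ket{00}$ and sends one of the two new qubits. Their common value $Z$ has the required distribution.

Fix $y$, and let $R'$ purify the average $\bar\rho$ of Alice's messages given $y$. Let $\bar\rho_z$ be the state of the copies given $Z=z$. Given $x$ and $z$, this state is pure. So Bob's information about $X$ drops from $H(\bar\rho)$ to $I(X;Z)+\E_zH(\bar\rho_z)$, that is, by $I(R';Z)-I(X;Z)$.

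The bit $Z$ could also be produced by counting the number $K$ of accepting copies and then tossing a coin of bias $K/k$. Hence $I(R';Z)\le I(K;Z)=I(X;Z)+I(K;Z|X)$. Given $x$, the variable $K$ is binomial with some parameter $p$. If $p\in\{0,1\}$, then $I(K;Z|X=x)=0$. Otherwise, bounding relative entropy by the $\chi^2$ divergence gives
\[
I(K;Z|X=x)\le(\log e)\,\frac{\mathrm{Var}(K/k)}{p(1-p)}=\frac{\log e}k .\qedhere
\]
\end{proof}

The Vector in Subspace problem in dimension $n$, suitably discretized, has such a one-way protocol with $\ell=O(\log n)$. Its classical communication and information complexities are $\Omega(n^{1/3})$~\cite{KR11,KLLRX15}. With public output, it therefore needs $\Omega(n^{1/3})$ qubits if nothing is forgotten, whereas $O(\delta^{-1}\log n)$ qubits suffice if $\delta\le1$ bits may be forgotten.

\section{Continuity of QIC at Zero Error}\label{sec:zero}

In this section protocols may forget freely, and Bob outputs. Let $\QIC(f,\mu,\eps)$ be the infimum of $\QIC(\Pi,\mu)$ over protocols with any number of messages and error at most $\eps$ under $\mu$. For $\eps=0$ we require correctness on every input. The proof checks Bob's answer by an adaptation of the reflection protocol for AND, due to Jain, Radhakrishnan and Sen and described in Ref.~\cite{BGKMT15}.

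\begin{theorem}\label{thm:zero}
For every $f:\sX\times\sY\to\sZ$, every $\mu$ and every $0<\eps\le1/4$,
\[
\QIC(f,\mu,0)\le\QIC(f,\mu,\eps)+O\big(\sqrt\eps\,\log(|\sX|/\eps)\big).
\]
\end{theorem}
\begin{proof}
Run a protocol with error at most $\eps$, and let Bob keep his answer $z$ in a register that he uses only as a control. Let $m$ be the least even integer with $m\ge2/\sqrt\eps$, and let $\phi=\pi/(4m)$. The players pass back and forth a register with basis $\{\ket\bot\}\cup\{\ket{x'}:x'\in\sX\}$, initially in the state $\ket\bot$. Alice acts first, and acts $m$ times in all. Each time, she reflects the plane spanned by $\ket\bot$ and $\ket x$ about the vector $\cos\phi\ket\bot+\sin\phi\ket x$. Between her turns, Bob changes the sign of every $\ket{x'}$ with $f(x',y)\ne z$.

If $z$ is correct, Bob's operation is trivial on this plane. The angle between the state and $\ket\bot$ alternates between $2\phi$ and $0$, and the last message is $\ket\bot$. If $z$ is wrong, the angle after Alice's $j$-th turn is $2j\phi$, and the last message is $\ket x$. Bob measures it and outputs $z$ or $f(x,y)$ accordingly. This is correct on every input.

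Under $\mu$, each of the $2m-1$ new messages $C_t$ has weight at most $\eps+\sin^22\phi\le2\eps$ outside $\ket\bot$. So $H(C_t)\le h_2(2\eps)+2\eps\log|\sX|$, where $h_2$ is the binary entropy. Each message adds at most $2H(C_t)$ to the information cost, and $m=O(1/\sqrt\eps)$.
\end{proof}

If both players must output, Alice's answer is checked in the same way. Ref.~\cite{LT17} shows that $\QIC(f,\nu,0)\ge n-\sqrt n$ for almost all Boolean functions on $n+n$ bits. By Theorem~\ref{thm:zero}, these functions satisfy $\QIC(f,\nu,\eps)\ge n-\sqrt n-O(\sqrt\eps\,(n+\log(1/\eps)))$, which is the consequence for which the question was raised there.

\appendix
\section{Proofs for Sections~\ref{sec:prelim} and~\ref{sec:stable}}\label{app}

\subsection{Proof of Lemma~\ref{lem:fix}}

For $a\in D_1$, two applications of the Schwarz inequality give
\[
a^*a\le\theta^\dagger\big(\theta(a)^*\theta(a)\big)\le\theta^\dagger\theta(a^*a).
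\]
The two ends have the same expectation in a faithful state, so both inequalities are equalities. The map $\theta^\dagger$ is faithful because it preserves faithful states. Hence $a^*a\in D_1$ and $\theta(a^*a)=\theta(a)^*\theta(a)$. The same holds for $a^*$. So $D_1$ is a von Neumann subalgebra contained in the multiplicative domain of $\theta$, which gives the product rule.

By the mean ergodic theorem, the Ces\`aro means of $\theta^\dagger\theta$ converge to a state-preserving conditional expectation onto $D_1$. So $D_1$ is invariant by Takesaki's theorem. The same arguments apply to $D_2$. By the definition of $D_1$ and $D_2$, the maps $\theta$ and $\theta^\dagger$ restrict to mutually inverse maps between them. Finally, a state-preserving isomorphism intertwines the modular groups. \qed

\subsection{Proof of Lemma~\ref{lem:centre}}

(a) If $v\in N$ commutes with $\cY$, then $\E_\cY v\in\cZ$. So for $b\in\cY$,
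\[
\varphi(vb)=\varphi(\E_\cY(v)\,b)=\varphi(\E_\cY(v)\,\E_\cZ b)=\varphi(v\,\E_\cZ b).
\]
The element $v'=v-\E_{\cX\vee\cZ}v$ also commutes with $\cY$. For $a\in\cX$ and $b\in\cY$, applying the identity to $v'a$ gives $\varphi(v'ab)=\varphi(v'a\,\E_\cZ b)=0$. The products $ab$ span a weakly dense subalgebra of $N$, and $\varphi$ is faithful. So $v'=0$.

(b) The functional $u\mapsto(b,ub')$ on $\cZ$ is positive and dominated by $\|b\|\|b'\|\varphi$. So it equals $u\mapsto\varphi(uc)$ for some positive $c\in\cZ$.

Let $s$ be the projection onto $\overline{\cY\xi}$. It commutes with $\cY$ and with $J$. If $a$ and $a'$ commute with $\cY$, then $V=a'Ja^*J$ commutes with both $\cY$ and $J\cY J$. On the range of $s$, these two algebras are each other's commutants. Hence $sVs=us$ for some $u\in\cZ$. For all $b_1,b_2\in\cY$, the vector $b_2Jb_1^*J\xi$ lies in the range of $s$, so
\[
(ab_1,a'b_2)=\langle\xi,V\,b_2Jb_1^*J\xi\rangle=(b_1,ub_2).
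\]
The choices $b_1=b,\ b_2=b'$ and $b_1=1,\ b_2=c$ both give $\varphi(uc)$. \qed

\subsection{Proof of Lemma~\ref{lem:limit}}

Let $H$ be the ultraproduct of the GNS Hilbert spaces, and put $\xi=(\xi_n)$ and $J=(J_n)$. Let $\mathbf M$ be the von Neumann algebra on $H$ generated by the bounded sequences, and let $s\in\mathbf M$ be the support of the vector state of $\xi$. We use two results of Ando and Haagerup~\cite[Theorems~3.7 and~3.18, Proposition~3.15]{AH14}, the first of which extends a theorem of Raynaud~\cite{Ray02}.
\begin{itemize}
\item The algebra $\mathbf M$ is in standard form on $H$, with conjugation $J$ and with $\xi$ in the positive cone. So $M=s\mathbf Ms$ is a space, with GNS vector $\xi$ in $sJsJH$ and modular conjugation the restriction of $J$.
\item The map $[a_n]=s(a_n)s$ restricts to a surjective $*$-homomorphism onto $M$ from a unital $C^*$-algebra $\mathcal M$ of bounded sequences, namely Ocneanu's multiplier algebra.
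\end{itemize}

(a) We have $s\xi=JsJ\xi=\xi$, and $\mathbf M$ commutes with $J\mathbf MJ$. So the projections can be removed from $([a_n],[b_n])$. What remains is $\langle\xi,(a_n)J(b_n)^*J\xi\rangle=\lim(a_n,b_n)$.

(b) Put $u=(u_n)$. The unitary $1-2u$ preserves the vector state of $\xi$ on $\mathbf M$, so it commutes with the support $s$. This gives the product rules. It also shows that $[u_n]$ is a projection in the centralizer of the state, so the modular group fixes it.

(c) Lift the elements of the POVM to positive elements $a_h\in\mathcal M$. Put $S=\sum_ha_h$ and $g=\max(S,1)^{-1/2}$. Both are mapped to $1$. So the elements $ga_hg$ are also lifts, and their sum is at most $1$. Add the remainder, which is mapped to $0$, to one of them.

(d) The map is well defined by (a), because each $\theta_n$ contracts $\|\cdot\|_2$. It is completely positive because positive matrices over $M$ lift to positive matrices over $\mathcal M$. It is unital and preserves the faithful normal states, so it is normal. The statement about adjoints follows from (a). \qed

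\end{document}
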